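\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\pref}{\succsim}
\newcommand{\sd}{\ensuremath{\mathit{SD}}}
\newcommand{\RMEC}{\mathit{RMEC}}
\newcommand{\supp}{\operatorname{supp}}

\title{Rank Maximal Equal Contribution: a Short Proof of Very Strong Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A voting rule should reward agents for taking part and should avoid Pareto dominated alternatives. Aziz, Luo, and Rizkallah (2017) showed that their polynomial-time rule RMEC (Rank Maximal Equal Contribution) does both: for arbitrary weak orders, it satisfies very strong participation with respect to stochastic dominance (SD) and is ex post efficient. We give a simpler, self-contained proof. One subtraction and one averaging step show that, for each of $n$ agents, voting is at least as good as mixing any lottery of her choice, with weight $1/n$, into the outcome obtained without her. Both clauses of the participation axiom are special cases of this comparison.
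\end{abstract}

\section{Introduction}

An agent who is invited to vote may ask whether her ballot will do her any good. When the outcome is a lottery over alternatives, a strong guarantee is possible. \emph{Very strong \sd-participation}, introduced by Brandl, Brandt, and Hofbauer~\cite{BBH15}, requires that voting never hurts an agent and that it strictly helps her whenever there is room for improvement. Lotteries are compared here by \emph{stochastic dominance} (\sd).

The main result of Aziz, Luo, and Rizkallah~\cite{ALR} is that their rule RMEC satisfies this axiom for all profiles of weak orders, while being ex post efficient and computable in polynomial time. The substantial part is participation, which they prove in three stages. First, they show that the arrival of an agent can only move the choices of the others in her favour. Second, they bound what she loses when the weight of each other agent drops from $1/(n-1)$ to $1/n$, and check that her own weight makes up for it. Third, they obtain strict improvement from a separate analysis of her top indifference class. In this paper, we show that a single averaging step can replace the last two stages.

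\begin{table}[ht]
\centering
\begin{tabular}{p{0.25\textwidth}@{\quad}p{0.38\textwidth}@{\quad}p{0.27\textwidth}}
\toprule
Step & Proof in \cite{ALR} & This paper\\
\midrule
Choices of the others & argument by contradiction & one subtraction\\
\midrule
Voting never hurts & losses of $\frac{1}{n(n-1)}$ are bounded, summed and compensated & one average\\
\midrule
Voting strictly helps & reduction to the top class, two cases, and a calculation & the same average\\
\bottomrule
\end{tabular}
\smallskip
\caption{The two proofs that RMEC satisfies very strong \sd-participation.}
\label{tab:compare}
\end{table}

\paragraph{Contributions}
Let $p$ be the RMEC outcome for $n\geq 2$ agents, and let $p'$ be the outcome when agent $i$ abstains. We prove that
\begin{equation}\label{eq:main}
p\ \pref_i^{\sd}\ \frac{n-1}{n}\,p'+\frac1n\,z\qquad\text{for every lottery } z.
\end{equation}
This asks for more than the axiom does, but it is easier to prove. Both sides are averages of $n$ lotteries, so they can be compared term by term and there are no losses to account for. Moreover, $z$ is arbitrary. Any lottery that witnesses room for improvement can be substituted for it, so strictness needs no argument of its own. Table~\ref{tab:compare} compares the two proofs.

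We also shorten the proof that the RMEC outcome is \sd-efficient whenever the outcome of random serial dictatorship (RSD) is. In~\cite{ALR}, an order of dictators is built one agent at a time, while maintaining an invariant. We obtain such an order by sorting.

The arguments for ex post efficiency, running time and fairness were already immediate in~\cite{ALR}. We include them for completeness and claim no novelty for them. None of our proofs relies on a cited result.

\section{Related Work}

Brandl et al.~\cite{BBH15} proved that RSD satisfies very strong \sd-participation. Computing its outcome is \#P-complete~\cite{ABB13}. Aziz~\cite{Aziz16} treated the same axiom for the maximal recursive rule by an induction over its recursion tree.

RMEC and its extension to scoring vectors are due to Aziz et al.~\cite{ALR}. We keep their idea of comparing the choices of each other agent before and after $i$ arrives: the first step of our proof of Proposition~\ref{prop:part} re-proves their ``central claim''. The subtraction used for this is the standard revealed-preference argument. Brandl et al.~\cite[Theorem~1]{BBH19} use it to derive participation from welfare maximization.

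For dichotomous preferences, RMEC is essentially the conditional utilitarian rule of Duddy~\cite{Dudd15}. Aziz, Bogomolnaia, and Moulin~\cite{ABM} showed that this rule satisfies strict participation, which is very strong \sd-participation on that domain. Brandl et al.~\cite{BBG22} note that it also satisfies \emph{contribution incentive-compatibility}: an agent's contribution raises the spending on her approved projects by at least the amount contributed. Inequality~\eqref{eq:main} is an ordinal analogue, for unit contributions, of the strong version of that property discussed in~\cite{BBG22}. Inequalities of this form are therefore known. Our point is that proving one directly for RMEC, on all weak orders, removes most of the original participation proof.

\section{Preliminaries}

Let $A$ be a set of $m$ alternatives and $N$ a set of $n\geq1$ agents. A \emph{profile} $\pref$ gives each $i\in N$ a weak order $\pref_i$ on $A$, that is, a complete and transitive relation, with strict part $\succ_i$. Removing agent $i$ leaves the profile $\pref_{-i}$. The \emph{rank} $\rho_i(a)$ is $k$ if $a$ lies in the $k$-th best indifference class of $i$. We write $T_i$ for her best class.

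A \emph{lottery} is a probability distribution $p$ on $A$, and $\supp(p)$ is its support. A \emph{probabilistic social choice function (PSCF)} assigns a lottery to each profile of each finite non-empty set of agents. It is \emph{anonymous} if renaming the agents does not change the outcome, and \emph{neutral} if it commutes with renaming the alternatives.

We write $p\pref_i^{\sd}q$ if $p(U)\geq q(U)$ for all sets $U=\{a : a\pref_i b\}$ with $b\in A$. We write $p\succ_i^{\sd}q$ if, in addition, one of these inequalities is strict. The inequalities are linear, so \sd\ comparisons can be averaged, and the result is strict if a strict comparison has positive weight. Also, $p\pref_i^{\sd}q$ holds if $i$ weakly prefers everything in $\supp(p)$ to everything in $\supp(q)$, because then $q(U)>0$ implies $p(U)=1$.

\paragraph{Efficiency}
Alternative $b$ \emph{Pareto dominates} $a$ if $b\pref_i a$ for all $i$, strictly for some $i$. A PSCF is \emph{ex post efficient} if it never gives positive probability to a Pareto dominated alternative. Lottery $q$ \emph{\sd-dominates} $p$ if $q\pref_i^{\sd}p$ for all $i$, strictly for some $i$. A lottery that is not \sd-dominated is \emph{\sd-efficient}.

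\paragraph{Participation}
A PSCF $f$ satisfies \emph{very strong \sd-participation} if the following hold for every profile with $n\geq2$ and every agent $i$:\footnote{If some lottery is assigned to the empty profile, our proof also covers $n=1$.}
\begin{enumerate}
\item[(a)] $f(\pref)\pref_i^{\sd}f(\pref_{-i})$;
\item[(b)] if $z\succ_i^{\sd}f(\pref_{-i})$ for some lottery $z$, then $f(\pref)\succ_i^{\sd}f(\pref_{-i})$.
\end{enumerate}

\section{Rank Maximal Equal Contribution}

We recall the rule from~\cite{ALR}. Integer vectors are compared lexicographically throughout. This total order is invariant under translation, so its inequalities can be added and rearranged as for numbers. Let $v_i(a)\in\mathbb{Z}^m$ be the unit vector whose $1$ is in position $\rho_i(a)$. Then
\begin{equation}\label{eq:rep}
a\pref_i b\iff v_i(a)\geq v_i(b).
\end{equation}
The \emph{rank vector} of $a$ is $r(a)=\sum_{i\in N}v_i(a)$. Its $k$-th entry $r_k(a)$ counts the agents who give $a$ rank $k$. Let $p_j$ be the uniform lottery on
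\[
F_j=\operatorname*{arg\,max}_{a\in T_j}\ r(a).
\]
The outcome of the rule is
\[
\RMEC(\pref)=\frac1n\sum_{j\in N}p_j .
\]

\begin{example}
Take three agents with the following indifference classes, best first.
\begin{align*}
1:&~\{a,b\},c & 2:&~c,a,b & 3:&~b,c,a
\end{align*}
Without agent $3$, the rank vectors of $a$ and $b$ are $(1,1,0)$ and $(1,0,1)$. Agent $1$ chooses $a$, and the outcome is $\frac12a+\frac12c$. With agent $3$, these vectors become $(1,1,1)$ and $(2,0,1)$. Agent $1$ switches to $b$, and the outcome is $\frac23b+\frac13c$.
\end{example}

\section{Properties of RMEC}

Our propositions are numbered like their counterparts in the arXiv version of~\cite{ALR}. The first three make up its main result.

\begin{proposition}\label{prop:basic}
RMEC is anonymous and neutral. Its probabilities are rational and can be computed with $O(m^2n)$ arithmetic operations.
\end{proposition}

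\begin{proof}
The definition uses no names of agents or alternatives. The rank vectors can be tabulated in $O(m^2n)$ steps, and each $F_j$ is found by $O(m)$ comparisons of vectors of length $m$. The probability of $a$ is the sum of $1/(n|F_j|)$ over all $j$ with $a\in F_j$. \qed
\end{proof}

We now come to participation.

\begin{proposition}\label{prop:part}
RMEC satisfies~\eqref{eq:main} for every profile with $n\geq2$ and every agent $i$. In particular, it satisfies very strong \sd-participation.
\end{proposition}

\begin{proof}
Let primes refer to the profile without $i$, so that $r=r'+v_i$. Take $j\neq i$, $a\in F_j$ and $b\in F'_j$. On $T_j$, alternative $a$ maximizes $r$ and $b$ maximizes $r'$, so
\[
v_i(a)=r(a)-r'(a)\ \geq\ r(b)-r'(b)=v_i(b).
\]
Thus $a\pref_i b$, and hence $p_j\pref_i^{\sd}p'_j$. Since $F_i\subseteq T_i$, we also have $p_i\pref_i^{\sd}z$ for every lottery $z$. The average of these $n$ comparisons is
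\[
p\ \pref_i^{\sd}\ \frac1n\Big(\sum_{j\neq i}p'_j+z\Big)=\frac{n-1}{n}\,p'+\frac1n\,z .
\]
Taking $z=p'$ gives (a), and taking any $z\succ_i^{\sd}p'$ gives (b). \qed
\end{proof}

Ex post efficiency follows by adding instances of~\eqref{eq:rep}.

\begin{proposition}\label{prop:expost}
RMEC never gives positive probability to a Pareto dominated alternative.
\end{proposition}

\begin{proof}
If $b$ Pareto dominates $a\in T_j$, then $b\in T_j$ and $r(b)=\sum_i v_i(b)>\sum_i v_i(a)=r(a)$. Hence $a\notin F_j$. \qed
\end{proof}

This completes the proof of the main result, and we turn to the comparison with RSD. In \emph{serial dictatorship} for an order $\pi=(\pi_1,\ldots,\pi_n)$ of the agents, we start from $A$, and each agent in turn keeps only her best remaining alternatives. The survivors are exactly the alternatives that lexicographically minimize
\[
\rho_\pi(a)=(\rho_{\pi_1}(a),\ldots,\rho_{\pi_n}(a)).
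\]
RSD draws $\pi$ uniformly and then draws a survivor uniformly.

\begin{proposition}\label{prop:rsd}
The RMEC outcome is \sd-efficient at every profile at which the RSD outcome is. At some profile, the RMEC outcome is \sd-efficient and \sd-dominates the RSD outcome.
\end{proposition}

\begin{proof}
Let $p$ and $q$ be the outcomes of RMEC and RSD. As in~\cite{ALR}, we show that $\supp(p)\subseteq\supp(q)$. Let $\sigma(a)=\min_\pi\rho_\pi(a)$ be the sorted list of the ranks of $a$. It consists of $r_1(a)$ ones, then $r_2(a)$ twos, and so on. Hence $r(a)\geq r(b)$ implies $\sigma(a)\leq\sigma(b)$.

Given $a\in F_j$, let $\pi$ sort the agents by the rank they give to $a$. Since $\rho_j(a)=1$, we may put $j$ first. She eliminates everything outside $T_j$, and for $b\in T_j$ we have
\[
\rho_\pi(a)=\sigma(a)\leq\sigma(b)\leq\rho_\pi(b).
\]
So $a$ survives, which proves the inclusion. If some $z$ \sd-dominates $p$, then by the inclusion $q+\varepsilon(z-p)$ is a lottery for small $\varepsilon>0$, and it \sd-dominates $q$.\footnote{This step re-proves the known fact that \sd-efficiency passes to lotteries with smaller support~\cite{ABB15}.}

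For the second statement we check the profile used in~\cite{ALR}, where it is credited to Aziz, Brandt, and Brill.
\begin{align*}
1:&~\{a,c\},b,d & 2:&~\{a,d\},b,c\\
3:&~\{b,c\},a,d & 4:&~\{b,d\},a,c
\end{align*}
Here $r(a)=r(b)=(2,2,0,0)$ and $r(c)=r(d)=(2,0,2,0)$, so $p=\frac12a+\frac12b$. The first two dictators determine the survivor, and the twelve ordered pairs give $q=\frac13a+\frac13b+\frac16c+\frac16d$. The three classes of each agent receive $(\frac12,\frac12,0)$ under $p$ and $(\frac12,\frac13,\frac16)$ under $q$, so $p$ \sd-dominates $q$. A lottery that all agents weakly \sd-prefer to $p$ must avoid $c$ and $d$, and must then give at least $\frac12$ to each of $a$ and $b$. It therefore equals $p$, so $p$ is \sd-efficient. \qed
\end{proof}

Finally, a lottery $p$ satisfies \emph{proportional share} if $p(\bigcup_{j\in S}T_j)\geq|S|/n$ for all $S\subseteq N$. The case $|S|=1$ implies \emph{fair share}: with non-negative utilities, each agent gets in expectation at least $1/n$ of her maximum utility.

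\begin{proposition}\label{prop:share}
Every RMEC outcome satisfies proportional share, and thus fair share.
\end{proposition}

\begin{proof}
For each $j\in S$, the lottery $p_j$ has weight $1/n$ and is supported in $T_j$. \qed
\end{proof}

\section{Discussion}

We derived very strong \sd-participation of RMEC from the single comparison~\eqref{eq:main}. When $m\geq n$, the weight $1/n$ in this comparison is the largest that any PSCF can guarantee. Indeed, weight $c$ on $z$ and $1-c$ on $p'$ would force $p(T_i)\geq c$ for every $i$, and the $n$ sets $T_i$ may be disjoint.

\paragraph{A general approach}
The proofs of Propositions~\ref{prop:part}, \ref{prop:expost} and~\ref{prop:share} apply word for word to any real-valued scores $v_i$ that satisfy~\eqref{eq:rep} and do not depend on the other agents. For a fixed scoring vector $s_1>\cdots>s_m$, the choice $v_i(a)=s_{\rho_i(a)}$ gives the rule $s$-MEC of~\cite{ALR}. We thus recover their extension as well: every $s$-MEC rule satisfies very strong \sd-participation, ex post efficiency and proportional share. The sorting argument in Proposition~\ref{prop:rsd} uses rank vectors specifically, and we claim it only for RMEC.

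\end{document}
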